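# Channel Selection by Calibrated Bandit Learning: A Short Proof of Convergence via Tagged Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the channel selection strategy of Maghsudi and Stańczak, in which each user best-responds to a calibrated forecast while still learning its rewards. Their main convergence theorem says that empirical play approaches the set of correlated equilibria almost surely. We give a short proof that assumes no result on calibration or on learning in games. The strategy leaves two choices in its forecaster open. We make them so that each forecast carries, as a tag, the arm it induces. The theorem then follows from one inequality, for every game and every consistent reward estimator. These choices cannot be left arbitrary: for another permitted choice, two users collide in almost every trial. We also show that the companion claim of strong consistency is false in general, and we obtain a corrected version from the same inequality.

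## I. Introduction

### A. Related Works

Device-to-device users that share vacant cellular channels must learn the quality of the channels and the behavior of their competitors at the same time. In [1], this task is modeled as a multi-player bandit game. The proposed strategy $\chi$ combines the forecaster of Mannor and Stoltz [2] with reward regression and sparse exploration. Theorem 4 of [1] asserts convergence to correlated equilibria, and Theorem 3 asserts strong consistency.

The convergence proof in [1] has three layers. The first is the calibration theorem of [2], which rests on approachability [3] and a Hilbert-space martingale inequality. The second is the theorem of Foster and Vohra [4] on best responses to calibrated forecasts. The third is the assertion that estimated and true rewards eventually induce the same actions. This assertion, however, fails near ties. In [4] the action is a fixed function of the forecast, and even a vanishing estimation error can destroy that property. We know of no other proof of the theorem.

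For a known utility, short bounds on swap regret in terms of calibration error appear in [5, Sec. 4.4], [6, Lemma B.2] and [7, Sec. 4.1]. The closest works are [6] and [7], which show that it suffices to calibrate conditionally on the induced action. In [7], the conditioning may also depend on a context. Both design their own forecasters and therefore do not analyze $\chi$. Bins that are finer than the forecast values are studied in [8]. The passage from regret to equilibrium is standard [9].

### B. Our Contribution

We observe that conditioning on the induced action, as in [6], [7], can be arranged *within the choices that $\chi$ leaves open*, even while the estimates change at every trial. After that, Blackwell's recursion and the usual regret calculation suffice. Neither of these is new, and both are proved below.

- We prove [1, Theorem 4] with no added hypothesis on the game, the estimator or the exploration. We do not compare estimated with true best responses, analyze ties, or invoke [2]–[4]. The outside tools are the minimax theorem, the maximal inequality for nonnegative supermartingales, and the first Borel–Cantelli lemma.
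- We do specify the forecaster's grid and its choice among the solutions of Blackwell's inequality. Read as a claim about *all* such choices, the theorem is false (Proposition 1). It does hold for all choices if the estimates are refreshed only between periods.
- We show that [1, Theorem 3] is false as stated (Proposition 2). We prove instead that regret against the best fixed arm vanishes, and that strong consistency holds in a class of games containing all three tabulated examples of [1].

### C. Paper Structure

Section II gives the model and Section III the forecaster. Section IV states the main theorem. Section V presents the counterexamples, and Section VI concludes. Proofs are in the Appendix, where Parts A–C form the entire proof of the main theorem.

## II. System Model and Problem Formulation

### A. System Model

There are $K$ players (users), each with $M$ arms (channels). At trial $t$, player $k$ selects an arm $m_t$, while its opponents select one of $D=M^{K-1}$ joint profiles, denoted by $d_t$. Given the past, the players randomize independently. Afterwards, player $k$ observes its own reward and $d_t$. The subscript $k$ is omitted whenever one player is fixed.

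The mean reward of arm $m$ against profile $d$ is $f_m(d)$, and we regard $f_m$ as a vector in $\mathbb R^D$. Before trial $t$, the player holds estimates $\hat f_{m,t}\in\mathbb R^D$. We use Assumptions 1(a) and 2 of [1].

**Assumption 1.** For every player and arm, $f_m\in[0,A]^D$.

**Assumption 2.** For every player, $e_t:=\max_m\|\hat f_{m,t}-f_m\|_\infty\to0$ almost surely.

Let $\mathfrak P$ be the simplex of distributions over the $D$ profiles, with vertices $\delta_d$. For $p\in\mathfrak P$, the *greedy arm* $b_t(p)$ is a maximizer of $p\cdot\hat f_{m,t}$ over $m$. Any fixed rule may be used for ties.

### B. Problem Formulation

For a map $\phi$ from arms to arms, define the swap regret

$$G_T(\phi)=\sum_{t=1}^T\big(f_{\phi(m_t)}(d_t)-f_{m_t}(d_t)\big).$$

A distribution $\pi$ over joint actions belongs to the set $\mathfrak C$ of *correlated equilibria* if, for every player and every $\phi$,

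$$\sum_{m,d}\pi(m,d)\big(f_{\phi(m)}(d)-f_m(d)\big)\le0.\tag{1}$$

Let $\hat\pi_T$ be the empirical distribution of the first $T$ joint actions. For $\pi=\hat\pi_T$, the left side of (1) equals $G_T(\phi)/T$.

Finally, put $f^*(d)=\max_m f_m(d)$. Following [1], a player is *strongly consistent* if

$$S_T:=\frac{\sum_{t\le T}f_{m_t}(d_t)}{\sum_{t\le T}f^*(d_t)}\to1 .$$

## III. Calibration and Construction of a Tagged Forecaster

### A. Calibration

We recall the forecaster of [2], which is Algorithm 1 of [1]. It works in periods $r=1,2,\dots$ of length $T_r=2^r$, with accuracy $\epsilon_r=2^{-r/(D+1)}$. In period $r$ it uses a *grid* $p_1,\dots,p_N\in\mathfrak P$ such that every point of $\mathfrak P$ is within $\ell^1$-distance $\epsilon_r$ of a grid point. The size satisfies $N\le c\,\epsilon_r^{1-D}$, with $c$ independent of $r$. At each trial, the forecaster draws an index $Q_t$ and outputs $P_t=p_{Q_t}$.

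Let $u(q,d)\in(\mathbb R^D)^N$ have $p_q-\delta_d$ as its $q$-th block and zeros elsewhere, and extend $u$ bilinearly to distributions. Let $U_s$ be the sum of $u(Q_t,d_t)$ over the first $s$ trials of the period. Let $\Pi$ be the Euclidean projection onto $\mathfrak F=\{x:\|x\|_1\le\epsilon_r\}$.

The rule for the first index of a period plays no role below. After $s\ge1$ trials, with $x=U_s/s$, the next index is drawn from a distribution $\psi$ that satisfies Blackwell's inequality

$$(x-\Pi x)\cdot\big(u(\psi,d)-\Pi x\big)\le0\qquad\text{for all }d.\tag{2}$$

The grid and the solution $\psi$ are the two open choices.

*Convention.* The norm, the target set and the grid size are not made precise in [1], and we take them from [2]. The listing in [1] also has a test that can reset $r$ to $1$. That test is absent from [2] and is not covered by the calibration theorem that [1] quotes from there, so we omit it throughout.

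**Lemma 1.** *Let $J$ be a set of indices such that every point of $\mathfrak P$ is within $\epsilon_r$ of some $p_q$ with $q\in J$. Then (2) has a solution supported on $J$.*

*Proof:* See Appendix A.

**Lemma 2.** *Let $C_r=\max_{s\le T_r}\|U_s\|_1$ be the largest calibration error in period $r$. For any grids, any solutions of (2) and any behavior of the opponents, $C_r=O(r\epsilon_rT_r)$ almost surely.*

*Proof:* See Appendix B.

### B. Construction of a Tagged Forecaster

Take any grid and list each of its points $M$ times, once with each arm as a *tag*. Write $\ell(q)$ for the tag of index $q$. This only replaces $c$ by $Mc$. At trial $t$, let

$$J_t=\{q:\ \ell(q)=b_t(p_q)\}.$$

This set is known before the trial and contains one copy of every grid point. By Lemma 1, inequality (2) has a solution supported on $J_t$. The *tagged forecaster* always uses such a solution. It is thus an instance of the forecaster in Section III-A, and it satisfies

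$$b_t(P_t)=\ell(Q_t)\qquad\text{at every trial of a period except possibly the first.}\tag{3}$$

**Remark 1.** Repeated points are only a convenience. Start from a grid of accuracy $\epsilon_r/2$, and replace each point by $M^2$ distinct collinear points within distance $\epsilon_r/2$ of it, tagged cyclically. If ties go to the lowest arm, the $M$ sets $\{p:b_t(p)=m\}$ are convex. One of them therefore contains $M$ consecutive points of the group, and one of those has the matching tag. Hence $J_t$ meets every group, and Lemma 1 applies again.

## IV. Bandit Game

### A. Selection Strategy

The strategy $\chi$ is Algorithm 2 of [1]. In period $r$, the player marks $r$ uniformly chosen trials for exploration.

- In an exploration trial, it plays a uniformly random arm with probability $1-\gamma$, and $b_t(P_t)$ otherwise.
- In every other trial, it plays $b_t(P_t)$.

The forecaster and the estimator receive the new observation after every trial.

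### B. Regret and Convergence

Call a trial *exceptional* if it is an exploration trial or the first trial of a period. Let $X_T$ count the exceptional trials up to time $T$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let all players follow $\chi$ with the tagged forecaster. If trial $T$ lies in period $R$, then for every player and every $\phi$,*

$$G_T(\phi)\le A\sum_{r\le R}C_r+2\sum_{t\le T}e_t+3AX_T.\tag{4}$$

*The right side is $o(T)$ almost surely, and*

$$\inf_{\pi\in\mathfrak C}\|\hat\pi_T-\pi\|_1\to0\qquad\text{almost surely.}$$

*Proof:* See Appendix C.

**Corollary 1.** *In the setting of Theorem 1, the following hold almost surely for each player.*

*(a) Regret against the best fixed arm vanishes:* $\limsup_T\frac1T\max_m\sum_{t\le T}\big(f_m(d_t)-f_{m_t}(d_t)\big)\le0$.

*(b) If $\min_d f^*(d)>0$ and every correlated equilibrium is supported on pure Nash equilibria, then $S_T\to1$.*

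*Proof:* See Appendix D.

Part (a) uses the benchmark described in the introduction and conclusion of [1]. The equilibrium condition in (b) holds in games solvable by iterated strict dominance. The three tabulated games of [1] are of this kind and have $f^*>0$.

### C. Some Notes on Rate and Scope

*Rate.* The proof gives $G_T(\phi)/T\le O\big(T^{-1/(D+1)}\log T\big)+\frac2T\sum_{t\le T}e_t$ almost surely.

*Forecasters without tags.* The tags enter only through (3). If the estimates are refreshed only between periods, then $b_t$ is a fixed map $b$ within each period, and (3) holds with $\ell(q)=b(p_q)$. In that case Theorem 1 holds for every grid and every solution of (2).

*Other exploration schedules.* Only $X_T=o(T)$ is needed. Assumption 3 of [1] allows other period lengths and exploration counts, provided the cumulative fraction of exploration trials tends to zero along period ends. Let $Y_T$ count the exploration trials up to $T$. Since $\mathrm E\,Y_T$ is affine between period ends, it is $o(T)$. Hoeffding's inequality for sampling without replacement [10] gives $\Pr(Y_T-\mathrm E\,Y_T\ge\eta T)\le e^{-2\eta^2T}$ for each $\eta>0$. By Borel–Cantelli, $Y_T=o(T)$ almost surely, so Theorem 1 covers these schedules too.

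## V. Counterexamples

### A. Part One: An Arbitrary Forecaster

Consider two users and two channels under orthogonal access. Each user earns $1$ if the channels differ, and $1/2$ if they collide. Let $n_m$ be the number of past collisions on channel $m\in\{1,2\}$. Both users employ the estimates

$$\hat f_m(d)=1\quad(d\ne m),\qquad \hat f_m(m)=\frac12+\frac1{2n_m+m}.\tag{5}$$

These are sample means with weighted initial guesses, which are optimistic for collisions. At the forecast $(\frac12,\frac12)$, both users prefer the channel with fewer past collisions. They therefore alternate together, and the alternation confirms the forecast. This adapts the miscoordination example of Fudenberg and Kreps for fictitious play [11].

**Proposition 1.** *For this game and estimator, there are grids of distinct points and solutions of (2) with the following property. When both users follow $\chi$, Assumptions 1 and 2 hold, yet on every sample path $\hat\pi_T$ converges to the uniform distribution on $\{(1,1),(2,2)\}$. This limit is not a correlated equilibrium.*

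*Proof:* See Appendix E.

### B. Part Two: Strong Consistency

Consider three users and two always vacant channels under non-orthogonal access, with unit transmit power and unit noise. Let the direct power gains be $3$. Let the gain from transmitter $k+1$ to receiver $k$ (modulo $3$) be $2$, and let all other cross gains be $0$. With throughput $\log_2(1+\mathrm{SINR})$, user $k$ earns $1$ if it shares a channel with user $k+1$, and $2$ otherwise.

**Proposition 2.** *In this game, $S_{1,T}+S_{2,T}+S_{3,T}\le5/2$ for every $T$ and every sequence of plays. Hence no strategies make all three users strongly consistent, even if the rewards are known.*

*Proof:* Each user has $f^*\equiv2$. At every trial, two of the three users share a channel, and any two users are cyclic neighbors. The three rewards therefore sum to at most $5$. ∎

The faulty step in [1] is its Lemma 2, which infers from calibration that $P_t-\delta_{d_t}$ is eventually small. Calibration controls only averages of these differences.

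## VI. Conclusion and Remarks

When each forecast index determines the arm played, swap regret is bounded by the sum of the calibration, estimation and exploration errors. Tagging secures this property within the strategy of [1], and convergence to correlated equilibria follows directly. Without some such provision, calibration and consistent estimation do not imply convergence. Strong consistency is unattainable in general, whatever the strategy.

## VII. Appendix

### A. Proof of Lemma 1

This is the argument of [2], [3], restricted to $J$. Given $y\in\mathfrak P$, choose $q\in J$ with $\|p_q-y\|_1\le\epsilon_r$. Then $u(q,y)\in\mathfrak F$. Since $\Pi$ is the projection onto a convex set,

$$(x-\Pi x)\cdot\big(u(q,y)-\Pi x\big)\le0 .$$

Thus the bilinear function $(\psi,y)\mapsto(x-\Pi x)\cdot(u(\psi,y)-\Pi x)$ has $\max_y\min_\psi\le0$, where $\psi$ ranges over distributions on $J$. By the minimax theorem, a single $\psi$ makes it nonpositive for all $y$. ∎

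### B. Proof of Lemma 2

We use Blackwell's recursion [3]. Fix a period, and write $n=T_r$ and $\epsilon=\epsilon_r$. Let $V_s$ be the squared Euclidean distance from $U_s$ to $s\mathfrak F$. Since $\|u(q,d)\|_2\le\sqrt2$, we have $V_0=0$ and $V_1\le2$. For $s\ge1$, put $x=U_s/s$ and $u=U_{s+1}-U_s$. Comparing $U_{s+1}$ with the point $(s+1)\Pi x$ gives

$$V_{s+1}\le V_s+2s\,(x-\Pi x)\cdot(u-\Pi x)+\|u-\Pi x\|_2^2 .$$

Given the past, the new index is independent of the opponents' move. By (2), the middle term therefore has nonpositive conditional mean. The last term is at most $(\sqrt2+1)^2<6$.

Hence $V_s+6(n-s)$, for $0\le s\le n$, is a nonnegative supermartingale starting at $6n$. The maximal inequality gives $\Pr(\max_sV_s\ge6nr^2)\le r^{-2}$. By Borel–Cantelli, almost surely $\max_sV_s<6nr^2$ for all large $r$. For such $r$, Cauchy–Schwarz and $Nn\le c\,\epsilon^{1-D}n=c\,\epsilon^2n^2$ yield

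$$\|U_s\|_1\le\epsilon s+\sqrt{DN\,V_s}\le\big(1+r\sqrt{6cD}\big)\,\epsilon n .\qquad∎$$

### C. Proof of Theorem 1

Fix a player and a map $\phi$. Put $\ell_t=\ell(Q_t)$ and $g_t=f_{\phi(\ell_t)}-f_{\ell_t}\in[-A,A]^D$.

At a trial that is not exceptional, (3) gives $m_t=\ell_t=b_t(P_t)$. This arm maximizes $P_t\cdot\hat f_{m,t}$, so $g_t\cdot P_t\le2e_t$. Therefore

$$f_{\phi(m_t)}(d_t)-f_{m_t}(d_t)=g_t\cdot\delta_{d_t}\le g_t\cdot(\delta_{d_t}-P_t)+2e_t .$$

At an exceptional trial, the leftmost expression is at most $A$ and the rightmost is at least $-2A$. The inequality between them then holds with $3A$ added on the right.

Within a period, $g_t$ depends only on $Q_t$. Grouping the trials by index shows that the first $s$ trials of period $r$ contribute at most $A\|U_s\|_1\le AC_r$ to $\sum_t g_t\cdot(\delta_{d_t}-P_t)$. Summing over the periods proves (4).

Since $T\ge2^R-1$, Lemma 2 gives $\sum_{r\le R}C_r=O(T^{D/(D+1)}\log T)$. Assumption 2 gives $\sum_{t\le T}e_t=o(T)$. Also $X_T\le\sum_{r\le R}(r+1)=O(\log^2T)$. Thus, almost surely, $\limsup_TG_T(\phi)/T\le0$ for all of the finitely many players and maps.

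Every limit point of $(\hat\pi_T)$ therefore satisfies (1). The sequence lies in a compact simplex, so its distance to $\mathfrak C$ tends to zero. ∎

### D. Proof of Corollary 1

For (a), take $\phi$ constant in (4). For (b), let $h(\pi)=\sum_{m,d}\pi(m,d)\big(f^*(d)-f_m(d)\big)$. This linear function vanishes on $\mathfrak C$ by hypothesis, so $h(\hat\pi_T)\to0$ by Theorem 1. Finally, $0\le1-S_T\le h(\hat\pi_T)/\min_df^*(d)$. ∎

### E. Proof of Proposition 1

*The grids.* By (5), at the forecast $(\frac12,\frac12)$ channel 1 is strictly preferred if $n_1\le n_2$, and channel 2 is strictly preferred otherwise. Only finitely many pairs $(n_1,n_2)$ can occur in period $r$. Hence there is $\eta_r\in(0,2^{-r-1})$ such that the same preferences hold at $(\frac12+\theta,\frac12-\theta)$ whenever $|\theta|\le\eta_r$.

Put $L=3(r+1)^2$. To any grid of distinct points, add $2L$ new distinct points $p_q=(\frac12+\theta_q,\frac12-\theta_q)$ with $|\theta_q|\le\eta_r$. Choose $L$ of them with $\theta_q>0$ and $L$ with $\theta_q<0$, and call their indices *central*. The grid size remains $O(1/\epsilon_r)$.

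We show by induction on time that, at each trial other than the first of a period, each user has a solution of (2) supported on central indices. The users always choose such a solution.

*The counts stay balanced.* Consider such a trial in period $r$, and assume the claim for earlier trials. Call a trial *ordinary* if it is exceptional for neither user. Period $i$ has at most $2i+1$ trials that are not ordinary, so periods $1,\dots,r$ have at most $(r+1)^2-1$ of them.

Let $\Delta=n_2-n_1$. Each earlier ordinary trial was a collision on a channel with the smallest count, and so did not increase $\max(|\Delta|,1)$. Any other trial increased this quantity by at most one. Up to the present trial, therefore,

$$|\Delta|\le(r+1)^2.\tag{6}$$

*The central errors do not all have the same strict sign.* Fix a user. Let $\nu_q$ be the number of earlier trials of this period with index $q$. Among these trials, let $z_q$ be the number in which the opponent chose channel 2, minus the number in which it chose channel 1.

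An ordinary trial changes $\sum_{q\text{ central}}z_q$ and $\Delta$ by the same amount. In any other trial, the two changes differ by at most one. By (6),

$$\Big|\sum_{q\text{ central}}z_q\Big|\le2(r+1)^2+2r+1<L.\tag{7}$$

A central block of $U_s$ equals $(v_q,-v_q)$, where $v_q=z_q/2+\nu_q\theta_q$ and $|\nu_q\theta_q|<1/2$. Suppose all central $v_q$ were positive. Then all central $z_q$ would be nonnegative, and the $L$ of them with $\theta_q<0$ would be at least $1$. This contradicts (7). By symmetry, the central $v_q$ are not all negative either. So there are central indices $i,j$ with $v_i\le0\le v_j$.

*A central solution of (2).* Let $w=x-\Pi x$. Projection onto an $\ell^1$-ball is soft thresholding [2, Sec. 3.3]: the vector $w$ is obtained by clipping every coordinate of $x$ to $[-\lambda,\lambda]$, for some $\lambda\ge0$. Each central block of $w$ thus has the form $(a_q,-a_q)$, and $a_i\le0\le a_j$. Choose $\psi$ supported on $\{i,j\}$ with $\sum_q\psi_qa_q=0$. For either value of $d$,

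$$w\cdot u(\psi,d)=2\sum_q\psi_qa_q\theta_q\le\epsilon_r\|w\|_\infty=\max_{y\in\mathfrak F}w\cdot y=w\cdot\Pi x .$$

Here we used $2\eta_r\le\epsilon_r$ and, in the last step, the projection inequality. This is (2), and the induction is complete.

*The limit.* All but $O(\log^2T)$ of the first $T$ trials are collisions. With (6), this gives $n_1/T\to1/2$ and $n_2/T\to1/2$. The estimates (5) therefore converge to the true rewards, and $\hat\pi_T$ has the stated limit. For this limit and the map $\phi$ that exchanges the two channels, the left side of (1) equals $1/2>0$. ∎
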